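# Optimal Zero-Error Classifiers on Turing Machines: The Exact Arithmetic Complexity of Maximum-Margin Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Guarantees for an automated decision rule depend on whether a digital computer can represent the rule at all. Boche, Böck, Speidel, and Fitzek showed that the distances between support sets of computable smooth functions fill an interval of the class $\Pi_1$. We extend this theorem from the distance to the entire solution of the Euclidean hard-margin support-vector machine. For computable functions on a cube of dimension $N\ge2$ with strictly linearly separable supports, the optimal normal vectors are exactly the unit vectors that have a computable approximation of finite quadratic variation. We also determine the ranges of the offset and of the support vectors (when unique), as well as the joint range of normal vector and offset. Every admissible value already occurs for log-concave, infinitely differentiable, polynomial-time computable probability densities. The exponent two cannot be lowered, so the optimal classifier can have coefficients outside the field generated by all optimum distances. The same normal vectors occur for optimal decision boundaries of the Gaussian kernel.

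## I. Introduction

Classifiers increasingly take decisions in systems whose failure has serious consequences. The operator of such a system needs to know how large a perturbation of the data the classifier tolerates, and would like to deploy the classifier for which this tolerance is greatest. Among linear classifiers, this is the maximum-margin hyperplane. It is defined by the true classification regions, which are continuous objects, whereas its coefficients have to be produced by digital hardware.

Boche, Böck, Speidel, and Fitzek [1] studied this situation for regions given as support sets of computable functions on $[0,b]^N$. Their main theorem [1, Theorem 1] states that, for every finite order of differentiability, the distances between two such sets are precisely the numbers in $\Pi_1\cap[0,b\sqrt N)$. Here $\Pi_1$ consists of the infima of computable rational sequences. They also showed that no algorithm maps the two functions to a separating hyperplane [1, Theorem 5]. The latter result does not concern individual hyperplanes: if two compact sets can be strictly separated by a hyperplane, then they can be separated by a rational one. The arithmetic nature of the *optimal* hyperplane is not determined in [1].

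This article determines it. The answer lies strictly between the first level of the arithmetical hierarchy and the class $\Delta_2$ of all limits of computable rational sequences. It is the class $\mathcal V_2$ of limits of computable rational sequences $(x_n)$ with

$$\sup_{n_0<\dots<n_l}\ \sum_{k<l}|x_{n_{k+1}}-x_{n_k}|^2<\infty .$$

Related work on classification and learning [2], convex optimization [3], and metric projections [4] concerns the existence of algorithms that map instances to solutions. Closest to our question, apart from [1], is the work of Hoyrup, Nava Saucedo, and Stull [5], [6] on the parameters of semicomputable triangles and on semicomputable points. We know of no earlier characterization of optimal hyperplanes.

Our tools from the theory of real numbers have the following origins. Approximations of finite ordinary variation are due to Ambos-Spies, Weihrauch, and Zheng [7]. Rettinger and Zheng [8] related them to approximations dominated by a monotone one, and Lemmas 2 and 3 below adapt that idea. Hölder-type domination appears as quasi-Solovay reducibility in [9]. Counting the jumps of an approximation, and diagonalizing against such counts, are methods of Zheng and coauthors, surveyed in [10].

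Section II formulates the problem and previews the results. Sections III and IV provide the preliminaries. Section V contains the main theorem, Section VI the joint range of normal vector and offset, Section VII the optimality of the exponent two, and Section VIII the Gaussian kernel. Section IX concludes the article.

## II. Problem Formulation and Outline

Fix an integer $N\ge1$ and a rational $b>0$. The data space is $\mathcal D=[0,b]^N$, with interior $\mathcal D^\circ$ and Euclidean norm $\|\cdot\|$. We consider continuous functions $f:\mathcal D\to\mathbb R$ that vanish on the boundary and are computable in the usual sense [11]. As in [1], the *support set* $\mathcal M_+(f)$ is the closure of $\{f>0\}$, and $d_{\inf}$ denotes the distance between two sets.

**Definition 1.** *Two such functions $f_0,f_1$ form a* separable pair *if the convex hulls $\mathcal K_i=\operatorname{conv}\mathcal M_+(f_i)$ are non-empty and disjoint. A* closest pair *is a minimizer $(p,q)\in\mathcal K_0\times\mathcal K_1$ of $\|q-p\|$. The* solution *of $(f_0,f_1)$ is the triple $(d,v,w)$ given by*

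$$d=\|q-p\|,\qquad v=\frac{q-p}{d},\qquad w=\Big\langle \frac{p+q}{2},v\Big\rangle .$$

*We call $(v,w)$, or the set $\{x:\langle x,v\rangle=w\}$, the* optimal hyperplane.

This is the standard geometric form of the hard-margin support-vector machine [12]. The vector $z=q-p$ is the unique shortest element of the compact convex set $\mathcal K_1-\mathcal K_0$, so $\langle y-z,z\rangle\ge0$ for all $y$ in that set. Taking $y=q-x$ and $y=x-p$ gives

$$\langle x,v\rangle\le w-\tfrac d2\ \text{ on }\mathcal K_0,\qquad \langle x,v\rangle\ge w+\tfrac d2\ \text{ on }\mathcal K_1, \tag{1}$$

with equality at $p$ and $q$. Hence the solution does not depend on the choice of the closest pair. If the support sets are convex, then $d=d_{\inf}(\mathcal M_+(f_0),\mathcal M_+(f_1))$, the points $p,q$ are support vectors, and the hyperplane is optimal in the sense of [1, Definition 2].

Our upper bounds hold for all separable pairs. Our examples come from a much smaller class.

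**Definition 2.** *A* regular density *is a log-concave probability density $f\in C^\infty(\mathbb R^N)$ that vanishes outside $\mathcal D^\circ$ and is computable in polynomial time on $\mathcal D$. A* regular pair *is a separable pair of regular densities.*

Polynomial time is meant as in [13]. For a Lipschitz function, it means that the value at a dyadic point can be computed up to $2^{-M}$ in time polynomial in $M$ and the length of the point. Regular densities have convex support and belong to all the classes $\mathcal C^K_{\mathrm c,N}(b)$ considered in [1].

For $N\ge2$, and within the geometric bounds imposed by the cube, we obtain the following exact ranges.

| Quantity | Range | Computable approximation |
|---|---|---|
| distance $d$ | $\Pi_1$ | non-increasing |
| normal vector $v$, offset $w$ | $\mathcal V_2$ | finite quadratic variation |
| a coordinate of a unique closest pair | $\Delta_2$ | convergent |

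## III. Preliminaries: Smooth Densities with Prescribed Support

In this section, we show that every convex body that can be enumerated from the inside supports a regular density. Hiding slow computations where a function is very small is a standard device, cf. [13], and fast integration under Gevrey-type derivative bounds is also known, cf. [14]. We give a construction that combines both with log-concavity.

**Lemma 1.** *Let $(x_n)$ be a computable sequence of rational points in $\mathcal D$ whose convex hull has non-empty interior $U$. Then there is a regular density $f$ with $\{f>0\}=U$. In particular, $\mathcal M_+(f)$ is the closed convex hull of the points $x_n$.*

*Proof.* The constants below may depend on $N$, $b$, and the sequence.

*Step 1: Construction.* After a rational translation, we may assume that the convex hull of $x_0,\dots,x_{n_0}$ contains a ball of radius $r>0$ about the origin. Fix a machine that prints the sequence. For $k\ge1$, let $R_k$ be the convex hull of $x_0,\dots,x_{n_0}$ and of the points printed within $k$ steps. These are $O(k)$ points of length $O(k)$. By inspecting their $N$-element subsets, we compute in time polynomial in $k$ the facet description

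$$R_k=\{x:\langle a,x\rangle\le1\text{ for all }a\in A_k\},$$

where $|A_k|=O(k^N)$ and $\|a\|\le1/r$.

Put $P_k=(1-2^{-k})R_k$. Then $P_k\subset\operatorname{int}P_{k+1}\subset U$. Moreover $\bigcup_kP_k=U$, because for $x\in U$ some multiple $\lambda x$ with $\lambda>1$ lies in some $R_j$.

Let $\eta(t)=te^{-1/t}$ for $t>0$ and $\eta(t)=0$ otherwise. This function is smooth, non-decreasing, and convex, as $\eta''(t)=t^{-3}e^{-1/t}$ for $t>0$. Define

$$\psi_k(x)=2^k\sum_{a\in A_k}\eta\big(2^{k+1}(\langle a,x\rangle-1)+2\big),\qquad F_k=e^{-\psi_1-\dots-\psi_k}.$$

Each $\psi_k$ is smooth, convex, non-negative, and zero on $P_k$. If $x\notin P_{k+1}$, then $x\notin(1-2^{-k-1})R_k$, so one of the arguments of $\eta$ exceeds $1$. Thus

$$\psi_k\ge2^{k-2}\quad\text{outside }P_{k+1}. \tag{2}$$

The decreasing limit $F=\lim_kF_k$ is log-concave and equals $F_k$ on $P_{k+1}$. By (2), we have $\{F>0\}=U$ and

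$$0\le F_k-F\le\exp(-2^{k-2}). \tag{3}$$

*Step 2: Smoothness.* Let $\partial^\nu$ denote any partial derivative of order $\nu\ge1$. For $t>0$, Cauchy's estimate on the circle of radius $t/2$ about $t$ gives

$$|\eta^{(\nu)}(t)|\le \nu!\,(2/t)^\nu\,\tfrac{3t}2\,e^{-2/(9t)}\le(9\nu^2)^\nu,$$

where we used $e^{-y}\le(\nu-1)!/y^{\nu-1}$. Since $\sum_{j\le l}2^j|A_j|=O(4^l)$, it follows that

$$|\partial^\nu(\psi_1+\dots+\psi_l)|\le(C8^l\nu^2)^\nu .$$

Faà di Bruno's formula has one term for each of the at most $\nu^\nu$ partitions of a $\nu$-element set. Therefore $|\partial^\nu F_l|\le(C8^l\nu^3)^\nu F_l$.

Given $x$ and $k$, let $l\le k$ be the largest index with $x\notin\operatorname{int}P_l$. If there is none, then $F_k=1$ near $x$. Otherwise $F_k=F_l$ near $x$, and $F_l(x)\le2\exp(-2^l/16)$. This is trivial for $l\le2$, and for $l\ge3$ it follows from (2) because $x\notin P_{l-1}$. Since $T^{3\nu}e^{-T/16}\le(48\nu)^{3\nu}$ for all $T>0$, there is an integer $C_1$ such that

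$$|\partial^\nu F_k(x)|\le(C_1\nu^6)^\nu\quad\text{for all }x,k,\nu. \tag{4}$$

By the Arzelà–Ascoli theorem, $F$ is smooth and satisfies (4) as well.

*Step 3: Running time.* By (3), an index $k=O(\log M)$ suffices for accuracy $2^{-M}$. The exponent of $F_k$ then has polynomially many terms, whose coefficients and arguments are of magnitude polynomial in $M$. Both $\exp$ and $\eta$ can be evaluated on such arguments in polynomial time; near zero, use $\eta(t)\le e^{-j}$ for $t\le1/j$. Hence $F$ is computable in polynomial time.

It remains to normalize. Let $I=\int F>0$, $\nu\ge N+1$, and $L=C_1\nu^6$. Poisson summation, $\nu$ integrations by parts, and (4) give

$$\Big|L^{-N}\sum_{y\in\mathbb Z^N}F(y/L)-I\Big|\le\sum_{\xi\in\mathbb Z^N\setminus\{0\}}|\widehat F(L\xi)|\le b^N\sum_{\xi\ne0}(2\pi\|\xi\|_\infty)^{-\nu}=O(2^{-\nu}).$$

Only the $O(L^N)$ grid points in the cube contribute on the left. So $I$ is computable in polynomial time, and $f=F/I$ has all the required properties. ∎

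## IV. Preliminaries: Computability Theory

We use the classes $\Pi_1$ and $\Delta_2$ of the Zheng–Weihrauch hierarchy [15], as described in Section I. For non-negative numbers $c(i,j)$, $i<j$, the *variation* of $c$ is

$$\operatorname{Var}(c)=\sup_{n_0<\dots<n_l}\ \sum_{k<l}c(n_k,n_{k+1}).$$

**Definition 3.** *For $s\ge1$, the class $\mathcal V_s$ consists of the limits of computable rational sequences $(x_n)$ for which $c(i,j)=|x_j-x_i|^s$ has finite variation.*

These classes increase with $s$. By [7], the class $\mathcal V_1$ of *weakly computable* numbers consists of the differences of $\Pi_1$-numbers and is a field. It is therefore the field generated by $\Pi_1$.

**Definition 4.** *A* budget *is a sequence of the form $e_n=\beta_n-\beta\ge0$, where $(\beta_n)$ is a computable rational sequence with limit $\beta$.*

A budget tends to zero, but its terms need not be computable. Budgets are closed under sums, positive rational multiples, and deletion of initial terms. The sequence $2^{-n}$ is a budget.

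**Lemma 2.** *Let $c(i,j)\ge0$ be a computable family of rationals such that $c(i,\infty)=\lim_jc(i,j)$ exists for every $i$.*

1. *If $\operatorname{Var}(c)<\infty$, then $c(n,\infty)\le e_n$ for some budget.*
2. *If $c(n,\infty)\le e_n$ for some budget, then $c$ has finite variation along a computable increasing sequence of indices.*

*Proof.* 1) Let $\alpha_n$ be the largest sum $\sum_k c(n_k,n_{k+1})$ over chains ending at $n$. The sequence $(\alpha_n)$ is computable, bounded, and satisfies $\alpha_j\ge\alpha_n+c(n,j)$ for $j>n$. So it converges, and we may take $\beta_n=-\alpha_n$.

2) After adding $2^{-n}$ to $\beta_n$, we have $c(i,\infty)<\beta_i-\beta$. For each $i$, the decidable inequality $c(i,j)<\beta_i-\beta_j$ thus holds for all large $j$. Put $n_0=0$, and let $n_{k+1}$ be the least $j>n_k$ for which it holds for all $i\in\{n_0,\dots,n_k\}$. Sums over chains of these indices telescope and are at most $\sup_n\beta_n-\beta$. ∎

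**Lemma 3.** *Let $s\in\{1,2\}$ and $x\in\mathbb R^N$.*

1. *We have $x\in\mathcal V_s^N$ if and only if $\|x_n-x\|^s\le e_n$ for some computable sequence $(x_n)$ in $\mathbb R^N$ and some budget. The $x_n$ can be chosen rational. If $\|x\|=1$, they can be chosen to be rational unit vectors.*
2. *If $x\in\mathcal V_s^N$ and the real function $\phi$ is computable and Lipschitz near $x$, then $\phi(x)\in\mathcal V_s$. In particular, $\mathcal V_2$ is a field.*

*Proof.* Moving $x_n$ by at most $2^{-n}$ preserves an estimate of the stated form, so we may assume that $x_n$ is rational. The equivalence then follows from Lemma 2, applied to each coordinate. If $\|x\|=1$, we use the density of the rational unit vectors in the sphere together with

$$\big\|y/\|y\|-x\big\|\le2\|y-x\|\qquad(y\ne0). \tag{5}$$

For 2), apply 1) to a tail of the sequence $\phi(x_n)$. ∎

## V. Optimal Hyperplanes are $\mathcal V_2$-Complete

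We now state the main result. As in [1], completeness of a quantity for a class means that it takes exactly those values in the class that the geometry of the cube permits.

**Theorem 1.** *Let $N\ge2$, and let $(d,v,w)$ range over the solutions of all separable pairs.*

1. *The range of $d$ is $\Pi_1\cap(0,b\sqrt N)$. This also holds for $N=1$.*
2. *The range of $v$ is the set of unit vectors in $\mathcal V_2^N$.*
3. *The range of $w$ is $\mathcal V_2\cap(-b\sqrt N,b\sqrt N)$.*
4. *Over the separable pairs with a unique closest pair $(p,q)$, the range of each coordinate of $p$ and of $q$ is $\Delta_2\cap[0,b]$.*

*All four ranges remain the same if only regular pairs are admitted.*

The proof rests on two propositions, valid for all $N\ge1$. Let $d>0$, $\|v\|=1$, and $w\in\mathbb R$. A *witness* for $(d,v,w)$ is a computable sequence of pairs of rational points $p_n,q_n\in\mathcal D^\circ$ with

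$$\langle p_n,v\rangle\le w-\tfrac d2,\qquad\langle q_n,v\rangle\ge w+\tfrac d2,\qquad\|q_n-p_n\|\to d. \tag{6}$$

Write $z_n=q_n-p_n$ and $m_n=(p_n+q_n)/2$. The two inequalities in (6) say that $2|\langle m_n,v\rangle-w|\le\langle z_n,v\rangle-d$. Since

$$\|z_n\|^2-d^2=\|z_n-dv\|^2+2d\big(\langle z_n,v\rangle-d\big),$$

they are equivalent to the following form of the classical projection inequality:

$$\|z_n-dv\|^2+4d\,|\langle m_n,v\rangle-w|\le\|z_n\|^2-d^2. \tag{7}$$

**Proposition 1.** *A triple $(d,v,w)$ is the solution of a separable pair if and only if it has a witness. In that case, it is the solution of a regular pair.*

*Proof.* Consider a separable pair. The rational points at which $f_i>0$ are recursively enumerable and dense in $\mathcal M_+(f_i)$. Their rational convex combinations lie in $\mathcal D^\circ$ and are dense in $\mathcal K_i$. Enumerate all pairs of such combinations, one for each class, and let $(p_n,q_n)$ minimize the distance among the first $n+1$ pairs. By (1), this is a witness.

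Conversely, let a witness be given. The open set $\mathcal D^\circ\cap\{\langle x,v\rangle<w-d/2\}$ contains points near $p_0$, and hence a full-dimensional rational simplex $S_0$. Choose $S_1$ in $\mathcal D^\circ\cap\{\langle x,v\rangle>w+d/2\}$ in the same way. Lemma 1 provides regular densities whose support sets are

$$\mathcal K_0=\overline{\operatorname{conv}}\,(S_0\cup\{p_n:n\in\mathbb N\}),\qquad\mathcal K_1=\overline{\operatorname{conv}}\,(S_1\cup\{q_n:n\in\mathbb N\}). \tag{8}$$

These sets satisfy (1), so their distance is at least $d$. By (7), any accumulation point $(p,q)$ of the witness has $q-p=dv$ and $\langle(p+q)/2,v\rangle=w$. Thus it is a closest pair, and the solution is $(d,v,w)$. ∎

A *pointed approximation* is a computable sequence $(m_n,u_n)$ in which the $u_n$ are rational unit vectors and the $m_n$ are rational points of some compact subset of $\mathcal D^\circ$. It describes a sequence of hyperplanes, each given by a point and a normal vector.

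**Proposition 2.** *Let $\|v\|=1$ and $w\in\mathbb R$. Then $(v,w)$ is the optimal hyperplane of a separable pair, or equivalently of a regular pair, if and only if there are a pointed approximation and a budget with*

$$\|u_n-v\|^2+|\langle m_n,v\rangle-w|\le e_n. \tag{9}$$

*Proof.* Suppose that $(d,v,w)$ has a witness. The right-hand side of (7) is a budget. Compute a rational unit vector $u_n$ within $2^{-n}$ of $z_n/\|z_n\|$. By (5),

$$\|u_n-v\|\le2^{-n}+2\|z_n-dv\|/d,$$

so (7) yields (9) for a suitable budget.

We have to keep the midpoints $m_n\in\mathcal D^\circ$ away from the boundary. If $v_i=0$, replace the $i$th coordinate of every $m_n$ by $b/2$, which does not affect (9). If $v_i\ne0$, the distance of that coordinate from $\{0,b\}$ is at least $|z_{n,i}|/2$, which tends to $d|v_i|/2>0$. The resulting points therefore lie in a compact subset of $\mathcal D^\circ$.

Conversely, assume (9). Choose $\delta\in(0,1]$ such that every $m_n$ has distance at least $\delta$ from the boundary. Write $e_n=\rho_n-\rho$ with a computable rational sequence $\rho_n\to\rho$. By adding a rational constant and deleting initial terms, we arrange that $0<\rho\le\rho_n<\delta$. Put

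$$p_n=m_n-\rho_nu_n,\qquad q_n=m_n+\rho_nu_n.$$

These are rational points of $\mathcal D^\circ$. Since $\langle u_n,v\rangle=1-\|u_n-v\|^2/2$, we get

$$\langle q_n,v\rangle\ge w+\rho_n-|\langle m_n,v\rangle-w|-\tfrac{\rho_n}{2}\|u_n-v\|^2\ge w+\rho_n-e_n=w+\rho.$$

In the same way, $\langle p_n,v\rangle\le w-\rho$. Finally, $\|q_n-p_n\|=2\rho_n\to2\rho$. We have found a witness for $(2\rho,v,w)$, and Proposition 1 applies. ∎

*Proof of Theorem 1.* Write $\mathbf 1=(1,\dots,1)$. All pairs constructed below are regular.

1\) For a witness, $d=\inf_n\|z_n\|$, so $d\in\Pi_1$ and $d\le\|z_0\|<b\sqrt N$. Conversely, given such a $d>0$, choose a computable sequence of rationals $t_n\in[d/\sqrt N,b)$ converging to $d/\sqrt N$. Then $p_n=\frac{b-t_n}2\mathbf 1$ and $q_n=\frac{b+t_n}2\mathbf 1$ form a witness for $(d,\mathbf 1/\sqrt N,b\sqrt N/2)$.

2\) By (9) and Lemma 3, every optimal normal vector lies in $\mathcal V_2^N$. Conversely, let $v\in\mathcal V_2^N$ be a unit vector and let $m\in\mathcal D^\circ$ be rational. Lemma 3 gives (9) with $m_n=m$ and $w=\langle m,v\rangle$. So the hyperplane through $m$ with normal vector $v$ is optimal for a regular pair.

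3\) By (9), we have $|\langle m_n,u_n\rangle-w|\le e_n+b\sqrt{Ne_n}$. The square of this bound is $O(e_n)$, so $w\in\mathcal V_2$. An accumulation point $m$ of $(m_n)$ lies in $\mathcal D^\circ$ and satisfies $\langle m,v\rangle=w$, so $|w|<b\sqrt N$.

Conversely, given such a $w$, choose a rational $t\in(|w|/\sqrt N,b)$ and put

$$\lambda=\frac{w}{t\sqrt N},\qquad v=\lambda\frac{\mathbf 1}{\sqrt N}+\sqrt{1-\lambda^2}\,\frac{(1,-1,0,\dots,0)}{\sqrt2}.$$

Since $|\lambda|<1$, Lemma 3 shows that the unit vector $v$ lies in $\mathcal V_2^N$. The construction in 2) with $m=t\mathbf 1$ gives the offset $w$.

4\) If the closest pair is unique, then by compactness the witness from the first half of the proof of Proposition 1 converges to it. Its coordinates thus lie in $\Delta_2\cap[0,b]$.

Conversely, let $x\in\Delta_2\cap[0,b]$ be the limit of a computable sequence of rationals $x_n\in(0,b)$. The points

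$$p_n=\big(x_n,\tfrac b3-2^{-n-2}b,\tfrac b2,\dots,\tfrac b2\big),\qquad q_n=\big(x_n,\tfrac{2b}3+2^{-n-2}b,\tfrac b2,\dots,\tfrac b2\big)$$

form a witness for $(b/3,(0,1,0,\dots,0),b/2)$. Denote their limits by $p$ and $q$. The set $\mathcal K_0$ in (8) is the convex hull of the compact set $S_0\cup\{p_n:n\in\mathbb N\}\cup\{p\}$. All points of this set other than $p$ have second coordinate less than $b/3$, so the same is true of $\mathcal K_0$. The symmetric statement holds for $\mathcal K_1$ and $q$. Hence $(p,q)$ is the only closest pair, and both points have first coordinate $x$. The other coordinates follow by permutation. ∎

Theorem 1 recovers and strengthens [1, Theorem 1]. The distance $d_{\inf}$ of any two non-empty support sets is an infimum over an enumerable set of rational pairs in $\mathcal D^\circ$, so it lies in $\Pi_1\cap[0,b\sqrt N)$. By part 1), every positive number in this set is attained by regular densities, and zero is attained for $f_0=f_1$.

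The proof also explains the exponent two. A direction that deviates from the optimal one by an angle $\theta$ forces an excess of order $\theta^2$ in the observed distance. The observed distance only decreases as data arrive, and this limits the sum of the squared changes of direction. Part 2) shows that the optimal normal vector is subject to no other constraint.

## VI. The Joint Range of Normal Vector and Offset

Although $v$ and $w$ both range over $\mathcal V_2$, they cannot be prescribed independently. Our second result describes the admissible combinations by a variation in which rotations count quadratically and displacements along the normal vector count linearly.

**Theorem 2.** *Let $N\ge1$, $\|v\|=1$, and $w\in\mathbb R$. Then $(v,w)$ is the optimal hyperplane of a separable pair, or equivalently of a regular pair, if and only if there is a pointed approximation with $u_n\to v$ and $\langle m_n,u_n\rangle\to w$ for which*

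$$c(i,j)=\|u_j-u_i\|^2+|\langle m_j-m_i,u_j\rangle|$$

*has finite variation. For $v\in\mathcal V_1^N$, this holds if and only if $w\in\mathcal V_1$ and the hyperplane meets $\mathcal D^\circ$.*

*Proof.* Inequality (9) implies the two stated limits. Whenever these limits hold, $c(n,\infty)$ is the left-hand side of (9). The first assertion therefore follows from Lemma 2 and Proposition 2.

Now let $v\in\mathcal V_1^N$, with a computable rational sequence $(v_n)$ and a budget $(e_n')$ such that $\|v_n-v\|\le e_n'$. If (9) holds, then

$$|\langle m_n,v_n\rangle-w|\le e_n+bNe_n',$$

so $w\in\mathcal V_1$. Any accumulation point of $(m_n)$ lies on the hyperplane and in $\mathcal D^\circ$.

Conversely, suppose that $w\in\mathcal V_1$ and that the hyperplane meets $\mathcal D^\circ$. Choose a rational point $y$ whose projection $m=y+(w-\langle y,v\rangle)v$ onto the hyperplane lies in $\mathcal D^\circ$. Then $m\in\mathcal V_1^N$. Applying Lemma 3 to $m$ with $s=1$ and to $v$ with $s=2$, and deleting initial terms, gives (9). ∎

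In particular, the optimal thresholds in dimension one are exactly the numbers in $\mathcal V_1\cap(0,b)$. Coefficients outside $\mathcal V_1$ arise only when the hyperplane can rotate.

## VII. The Exponent Two Cannot Be Lowered

When an iterative method has no stopping criterion, one may still ask how often it has to revise its output. For a convergent sequence $y=(y_n)$ of vectors, let $J_y(\epsilon)$ be the largest number of index pairs $i_1<j_1\le i_2<j_2\le\cdots$ with $\|y_{j_k}-y_{i_k}\|\ge\epsilon$, cf. [10]. A monotone approximation of the distance makes $O(1/\epsilon)$ such revisions. Our third result shows that the worst-case order for the hyperplane is $1/\epsilon^2$, even if the algorithm is designed for one fixed pair of densities.

**Theorem 3.** *Let $N\ge2$.*

1. *For every separable pair, there is a computable rational sequence $y$ converging to $(v,w)$ with $J_y(2^{-k})=O(4^k)$.*
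2. *There is a regular pair with the following property. For every computable rational sequence $y$ converging to its normal vector $v$, and every computable $g:\mathbb N\to\mathbb N$ with $g(k)=o(4^k)$, we have $J_y(2^{-k})>g(k)$ for infinitely many $k$. Moreover, the first coordinate of $v$ lies in no class $\mathcal V_s$ with $s<2$.*

*Proof.* 1) By Theorem 1, each coordinate of $(v,w)$ has a computable approximation of finite quadratic variation. If $C$ is the sum of these variations, the combined sequence satisfies $\epsilon^2J_y(\epsilon)\le C$.

2) We construct a number $x=\sum_{k\ge1}\sigma_k4^{-k}$ with digits $\sigma_k\in\{0,1\}$. Initially all digits are zero. At most one digit changes per stage, and $x_t$ denotes the value at the beginning of stage $t$. If two digit strings first differ at position $k$, the distance between their values lies in

$$\big[\tfrac23\,4^{-k},\ \tfrac43\,4^{-k}\big]. \tag{10}$$

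Effectively list the pairs $(\varphi_\ell,g_\ell)$, $\ell\ge0$, of partial computable functions $\varphi_\ell$ from $\mathbb N$ to $\mathbb Q$ and $g_\ell$ from $\mathbb N$ to $\mathbb N$, with every pair occurring infinitely often. Let $I_\ell$ be the set of positive odd multiples of $2^\ell$. We dovetail the following processes.

Process $\ell$ first searches for some $k\in I_\ell$ such that $g_\ell(2k+2)$ is defined and

$$M_k:=g_\ell(2k+2)+2\le2^{-\ell}16^k .$$

If it finds one, it performs the following step up to $M_k$ times. It waits for a stage $t$ and an index $n$, larger than all indices it has recorded, such that $\varphi_\ell(n)$ has been computed and $|\varphi_\ell(n)-x_t|\le4^{-k}/6$. It then records $n$ and flips $\sigma_k$.

Each digit is controlled by at most one process and flips finitely often. So $(x_t)$ converges to some $x\in[0,1/3]$.

To bound the quadratic variation, consider a chain of stages. Assign to each link with different endpoint values the first position at which the two digit strings differ. Position $k$ is assigned at most $M_k$ times, and never if no process selects it. By (10), the sum of squared increments is at most $\frac{16}9\sum_\ell2^{-\ell}$. Thus $x\in\mathcal V_2$.

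Suppose now that $\varphi_\ell$ is total with limit $x$, and that $g_\ell$ is total with $g_\ell(k)=o(4^k)$. Then the initial search succeeds. Every wait ends, because $x_t$ and $\varphi_\ell(n)$ both tend to $x$. At two consecutive recordings, the digit strings differ at position $k$. By (10), the two recorded values of $\varphi_\ell$ differ by at least

$$\big(\tfrac23-\tfrac13\big)4^{-k}\ge2^{-2k-2}.$$

Hence $J_{\varphi_\ell}(2^{-2k-2})\ge M_k-1>g_\ell(2k+2)$. The same pair of functions occurs for infinitely many $\ell$, and these processes select different positions $k$.

By Lemma 3 and Theorem 1, the vector $v=(x,\sqrt{1-x^2},0,\dots,0)$ is the normal vector of a regular pair. An approximation of $v$ makes at least as many revisions as its first coordinate, which proves the lower bound. Finally, if $x\in\mathcal V_s$ for some $s<2$, we may take $s$ rational. Some computable approximation of $x$ then makes $O(2^{sk})$ revisions of size $2^{-k}$. This bound has a computable majorant in $o(4^k)$, a contradiction. ∎

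Thus a coefficient of the optimal classifier need not be obtainable by field operations from any finite collection of optimum distances. On the other side, every number in $\mathcal V_2$ has a computable approximation whose number of revisions has a computable bound. By a result of Zheng, Rettinger, and Gengler, some number in $\Delta_2$ has no such approximation (see [16, Section 6]). Consequently,

$$\Pi_1\subsetneq\mathcal V_1\subseteq\bigcup_{s<2}\mathcal V_s\subsetneq\mathcal V_2\subsetneq\Delta_2 .$$

The exponent two also produces a threshold in the dimension. A point is *Martin-Löf random* if it lies in no intersection $\bigcap_kU_k$ of uniformly effectively open sets with Lebesgue measure $O(2^{-k})$ [17]. If $v_N\ne0$, we call $(v_1/v_N,\dots,v_{N-1}/v_N)$ the *slope* of the hyperplane.

**Corollary 1.** *Let $N\ge2$. There is a separable pair whose optimal hyperplane has a Martin-Löf random slope if and only if $N\le3$. In that case, the pair can be chosen regular.*

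*Proof.* By Theorem 1 and Lemma 3, the possible slopes are exactly the points of $\mathcal V_2^{N-1}$. Chaitin's number $\Omega\in(0,1)$ is random and is the limit of an increasing computable sequence of rationals $\Omega_n\in[0,1]$ [17]. This settles $N=2$.

Hilbert's curve $h:[0,1]\to[0,1]^2$ is computable, measure preserving, and Hölder continuous with exponent $1/2$ [18]. Preimages under $h$ of effectively open sets are uniformly effectively open and have the same measure, so $h(\Omega)$ is random. Since $\|h(\Omega_n)-h(\Omega)\|^2\le C(\Omega-\Omega_n)$, Lemma 3 gives $h(\Omega)\in\mathcal V_2^2$. This settles $N=3$.

Let $N\ge4$, and let $(y_n)$ be a computable rational sequence in $\mathbb R^{N-1}$ of finite quadratic variation. For $\epsilon=2^{-k}$, select $y_0$, and then repeatedly select the first later term at distance at least $\epsilon$ from the last selected one. Only $O(\epsilon^{-2})$ terms are selected, and the limit lies within $\epsilon$ of the final one. The open balls of radius $2\epsilon$ about the selected terms thus cover the limit. Their total measure is $O(\epsilon^{N-3})=O(2^{-k})$, so the limit is not random. ∎

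## VIII. Optimal Classifiers for the Gaussian Kernel

Disjoint support sets need not be linearly separable, and in that case one commonly passes to a kernel. Our last result shows that the Gaussian kernel preserves the upper bound $\mathcal V_2$ and still produces all the normal vectors of Theorem 1.

Fix a rational $\gamma>0$. Let $\Phi$ map $\mathcal D$ into a real Hilbert space with $\langle\Phi(x),\Phi(y)\rangle=e^{-\gamma\|x-y\|^2}$. Let $f_0,f_1$ be computable functions as in Section II with non-empty disjoint support sets. The functions $\langle\Phi(\cdot),h\rangle$ are uniformly dense in $C(\mathcal D)$ [19], so the compact sets $\overline{\operatorname{conv}}\,\Phi(\mathcal M_+(f_i))$ are disjoint. Applying the formulas of Definition 1 to these sets gives a triple $(d,v,w)$ and the *optimal decision function*

$$G(x)=\langle\Phi(x),v\rangle-w .$$

**Theorem 4.** *In this setting, $G(x)\in\mathcal V_2$ for every computable $x\in\mathcal D$. For every unit vector $u\in\mathcal V_2^N$, there is a regular pair for which $\{G=0\}$ is the section of $\mathcal D$ by the hyperplane through its center with normal vector $u$.*

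*Proof.* As in Proposition 1, enumerate pairs of rational convex combinations of the vectors $\Phi(y)$, where $y$ is rational and $f_i(y)>0$. All inner products between such vectors are uniformly computable. Choose $(p_n,q_n)$ among the first $n+1$ pairs such that $\|z_n\|^2$ is minimal up to $2^{-n}$. Compute a rational $\beta_n\in[\|z_n\|^2,\|z_n\|^2+2^{-n}]$. Then $e_n=\beta_n-d^2$ is a budget.

Relations (1) and (7) hold in every Hilbert space. Since $\|\Phi(x)-m_n\|\le2$, they give

$$|\langle\Phi(x)-m_n,z_n\rangle-dG(x)|\le2\|z_n-dv\|+d\,|\langle m_n,v\rangle-w|\le2\sqrt{e_n}+e_n/4 .$$

By Lemma 3, $dG(x)\in\mathcal V_2$. As $d\in\Pi_1$ and $\mathcal V_2$ is a field, $G(x)\in\mathcal V_2$.

For the second assertion, let $m$ be the center of $\mathcal D$ and $\delta=\min\{1,b/2,1/(2\sqrt\gamma)\}$. By Lemma 3, after adding $2^{-n}$ to the budget and normalizing as in Proposition 2, there are computable sequences of rational unit vectors $u_n$ and of rationals $\rho_n\to\rho$ with

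$$\|u_n-u\|^2\le e_n:=\rho_n-\rho,\qquad0<\rho<\rho_n<\delta .$$

Put $p=m-\rho u$, $q=m+\rho u$, $q_n=m+\rho_nu_n$, and $z=\Phi(q)-\Phi(p)$. Then

$$g(x):=\langle\Phi(x),z\rangle=2e^{-\gamma(\|x-m\|^2+\rho^2)}\sinh\big(2\gamma\rho\langle x-m,u\rangle\big).$$

We have $\rho_n\langle u_n,u\rangle\ge\rho+e_n/2$, and $\sinh(t)/t$ increases for $t>0$. Therefore

$$\ln\frac{g(q_n)}{g(q)}\ge\ln\Big(1+\frac{e_n}{2\rho}\Big)-\gamma(\rho_n^2-\rho^2)\ge e_n\Big(\frac1{\rho_n+\rho}-\gamma(\rho_n+\rho)\Big)>0 .$$

The function $g$ is log-concave on the half of the cube where it is positive. Hence $W=\{x\in\mathcal D:g(x)\ge g(q)\}$ is closed and convex. It contains every $q_n$ and a full-dimensional rational simplex near $q_0$. By Lemma 1, there is a regular density $f_1$ with $q\in\mathcal M_+(f_1)\subset W$.

Put $f_0(x)=f_1(2m-x)$. Since $g(2m-x)=-g(x)$, we have $p\in\mathcal M_+(f_0)$ and $g\le g(p)=-g(q)$ on $\mathcal M_+(f_0)$. In particular, the pair is regular. Every $z'$ in the difference of the two hulls in the Hilbert space satisfies

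$$\langle z',z\rangle\ge g(q)-g(p)=\|z\|^2 .$$

So $z$ is the shortest vector in that difference, $w=0$, and $G=g/\|z\|$. This function vanishes exactly where $\langle x-m,u\rangle=0$. ∎

## IX. Conclusion and Additional Remarks

For computable data with strictly linearly separable supports in dimension at least two, the outputs of the Euclidean hard-margin support-vector machine occupy three different classes. The distance is $\Pi_1$-complete, the normal vector and the offset are $\mathcal V_2$-complete, and the coordinates of a unique closest pair are $\Delta_2$-complete. The optimum distance studied in [1] is thus the simplest of these quantities. None of the ranges shrinks if the data are required to be smooth, log-concave probability densities that can be evaluated in polynomial time.

For integrity assessment, the results separate correctness from optimality. Every separable pair admits a zero-error classifier with rational coefficients. The most robust linear classifier may have uncomputable coefficients. It can always be approximated with $O(\epsilon^{-2})$ revisions of size $\epsilon$, and for some fixed regular pairs no computable bound of smaller order is possible.

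Our arguments use the Euclidean structure through (7), and we have not treated other norms. For the Gaussian kernel, Theorem 4 bounds the values of all optimal decision functions and exhibits a family of them. A full description of these functions remains open.
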